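# Reinforcement Learning in Block MDPs by Learning with Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A Block MDP is a reinforcement learning (RL) problem in which a small latent state is seen only through a high-dimensional observation. Solving it requires regression on the observations, and known cryptographic and oracle separations indicate that regression alone is not enough. It has remained open whether this gap affects statistical query (SQ) algorithms, which include nearly all known noise-tolerant learners. We prove that it does not. For every family of observation distributions, an efficient SQ algorithm for regression yields an efficient algorithm for RL, without resets and without assumptions on the latent dynamics. The proof adapts the reduction of Zhang, Wang, and Scott from label proportions to label noise, using bags built from the learner's own queries. As applications, we obtain polynomial-time RL algorithms for several classes of linear decoders.

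## 1 Introduction

In a *Block Markov decision process* (Block MDP), an agent moves among $S$ latent states but sees only random observations, each of which determines the current state through an unknown decoder. The agent must reach the latent states and find a policy with nearly maximal reward. The model is a standard abstraction of control from images and other rich signals [7, 13, 18].

Polynomially many episodes suffice for this problem [13], but most algorithms rely on optimization oracles that may be intractable [16, 18]. One computational task is unavoidable: the agent must be able to regress a noisy function of the latent state on the observation. The basic computational question is when an algorithm for this supervised task also gives an algorithm for RL.

Golowich, Moitra, and Rohatgi [10] showed that it does not always do so. Under a hardness assumption on noisy parities, they constructed a decoder class for which reward-free exploration is harder than regression. They also ruled out efficient reward-directed RL from black-box access to a regression oracle. Rohatgi and Foster [20] then identified a stronger primitive, regression on *pairs* of observations, as necessary and sufficient for reward-free exploration under a regularity condition. They showed that ordinary regression suffices if the agent can reset to earlier observations.

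These results leave open whether the gap affects the learners we actually have. Almost every known noise-tolerant learner fits the statistical query (SQ) model of Kearns [15], the best-known exception being the parity algorithm of [5]. This paper settles the question for the whole SQ model. **An efficient SQ algorithm for regression always gives an efficient algorithm for RL, and a polynomial-time SQ algorithm exists for one problem exactly when it exists for the other.**

Our starting point is the work of Zhang, Wang, and Scott [22] on learning from label proportions. They treat the index of the bag containing an instance as a noisy version of its class. They fit this noisy label by forward correction [19], and a calibration bound transfers the fit to the clean label. In their setting the bags are given, with known and linearly independent class proportions.

In RL the natural bags are the observations that follow each action, and these can be useless. If $s_1$ is a uniform bit and $s_2=s_1\oplus a_1$, both actions produce the same proportions. Useful bags must depend on the first observation, yet there are no labels from which to learn its decoder. We resolve this by running the SQ learner on *pure noise* and recording its queries. A random combination of those queries splits the data into two bags. The resulting noise transition matrix is unknown and need not be invertible, but it satisfies a calibration bound strong enough for exploration. The reduction reads the learner's queries, so the black-box barrier of [10] does not apply.

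**Additional related work:** Regression on single observations was known to suffice under separability and reachability assumptions [7], or under nearly deterministic dynamics [8]. Oracle-free algorithms exist for sparse linear MDPs and shallow decision-tree decoders [11], and for linear Bellman complete models with known features, such as those in [17]. The binary reduction from label proportions to label noise is due to Scott and Zhang [21].

Several of our ingredients have precedents. Blum and Mitchell [6] use a weak predictor on one view as a noisy label for a conditionally independent view. Balcan and Blum [2] obtain such a predictor for halfspaces without labels. Answering queries as if the labels were noise is standard in characterizations of SQ learning [4, 9]. Grouping states by their backward transition probabilities comes from [7, 18], our planner is that of [1], and our outer loop follows the win-win arguments of [11, 20]. The new step is to recover this grouping from an arbitrary SQ regression algorithm, for any number of states and arbitrary dynamics.

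**Contributions and Outline:** Section 2 defines the supervised problem. Section 3 constructs the bags and proves their calibration. Section 4 uses them to compute a nearly sufficient partition of the observations and to solve regression on pairs. Section 5 gives the RL algorithm, the main theorem, and its converse. Section 6 treats concrete decoder classes. All proofs are in the appendix.

## 2 Learning with Label Noise and Statistical Queries

Write $[n]=\{1,\dots,n\}$, and let $\mathcal X$ be the observation space. An *emission model* $O=(O_s)_{s\in[S]}$ is a tuple of distributions on $\mathcal X$ that admits a decoder $\phi$, meaning that $\phi(x)=s$ almost surely under $O_s$. An *emission family* $\mathcal E$ is any set of emission models with at most $S$ states. For example, a decoder class $\Phi$ defines the family of all models with a decoder in $\Phi$. Families with distributional restrictions are also allowed.

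**Definition 1.** A **regression instance** $(O,\sigma,v)$ consists of $O\in\mathcal E$, a prior $\sigma$ on $[S]$, and a function $v:[S]\to[-1,1]$. It generates $s\sim\sigma$, $x\sim O_s$, and $y\in\{\pm1\}$ with $\mathbb E[y\mid s,x]=v(s)$. The **error** of $f:\mathcal X\to[-1,1]$ is $\mathbb E|f(x)-v(s)|$.

Up to a polynomial change in accuracy, this is the regression problem of [10, 20]. It is also a problem of learning with label noise (LLN), with clean label $s$ and unknown noise transition matrix $T(i,s)=(1+iv(s))/2$ for $i=\pm1$.

A *statistical query* is a function $q$ of the observed variables with values in $[-1,1]$. An answer with tolerance $\tau$ is any number within $\tau$ of $\mathbb Eq$. It may be chosen adversarially as a function of the past. An algorithm has *cost* $N$ if $N$ bounds its running time, its number of queries, its inverse tolerance, and the time needed to evaluate each query and output. Real arithmetic and uniform random numbers have unit cost.

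**Definition 2.** Let $B\ge2$ and $c\ge1$. The family $\mathcal E$ is **$(B,c)$-learnable** if there is a randomized algorithm $\mathcal L$ with the following property. For every $\alpha\in(0,1)$, the run $\mathcal L(\alpha)$ has cost $N(\alpha)=\lceil(B/\alpha)^c\rceil$, and on every regression instance its output has error at most $\alpha$ with probability at least $1-\alpha$. It may use statistical queries on $(x,y)$ and unlabeled samples of $x$. We call $\mathcal L$ **pure** if it uses only queries.

Every query decomposes as
$$q(x,y)=q^0(x)+y\,q^1(x),\qquad |q^0|,|q^1|\le1.$$
We often create a label $y$ by tossing a $\pm1$ coin whose mean is an observed quantity $b\in[-1,1]$. Then $\mathbb Eq(x,y)=\mathbb E[q^0(x)+b\,q^1(x)]$, so a query about the created label is one query about the original data.

## 3 Calibration Analysis for Random Bags

This section constructs bags whose index is an informative noisy label. We work in a model that describes a single transition of a Block MDP.

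**Definition 3.** A **pair model** consists of $O,O'\in\mathcal E$ and an arbitrary distribution $p$ of $(s,z,s')\in[S]\times[A]\times[S]$. Given this triple, $x\sim O_s$ and $x'\sim O'_{s'}$ are independent. Only $(x,z,x')$ is observed.

Let $\sigma$ and $\sigma'$ be the laws of $s$ and $s'$. States of probability zero play no role in this section or the next and are ignored. The *backward vector* of a state $t$ is
$$\beta_t(s,a)=p(s,a,t)/\sigma'(t).$$

The **dry run** at accuracy $\alpha$ is the following procedure. Put $N=N(\alpha)$ and run $\mathcal L(\alpha)$, supplying samples of $x$ on request. Answer each query $q$ with an estimate of $\mathbb Eq^0(x)$ that is accurate to $1/(2N)$. Record the functions $q^1$ as $g_1,\dots,g_N$, padding with zeros if necessary.

**Lemma 4.** Fix $v:[S]\to[-1,1]$ with $\mathbb E|v(s)|>2\alpha$. With probability at least $1-2\alpha$, the dry run satisfies $\max_i|\mathbb E[g_i(x)v(s)]|>1/(2N)$.

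After the dry run, draw independent variables $\xi_{i,a}$ uniformly from $[-1,1]$, for $i\in[N]$ and $a\in[A]$, and set
$$b(x,z)=\frac1N\sum_{i=1}^N\xi_{i,z}\,g_i(x).\tag{1}$$
Place $x'$ in bag $\tilde y\in\{\pm1\}$, where $\tilde y$ is a coin with mean $b(x,z)$. Following [22], we use the bag index as a noisy label for $x'$. Since $x'$ is independent of $(x,z)$ given $s'$,
$$\mathbb E[\tilde y\mid s',x']=u(s'),\qquad u(t):=\sum_{s,a}\beta_t(s,a)\,\mathbb E_{x\sim O_s}b(x,a).\tag{2}$$
Thus $(x',\tilde y)$ follows the regression instance $(O',\sigma',u)$ exactly. If $\gamma_i$ denotes the label proportions of bag $i$, the noise transition matrix has the form used in [22]:
$$T(i,t)=\frac{\Pr(\tilde y=i)\,\gamma_i(t)}{\sigma'(t)}=\frac{1+iu(t)}2.$$

The calibration bound of [22] scales with $\|T^{-1}\|_1$, which is undefined for our $2\times S$ matrix when $S>2$. The next theorem takes its place. It shows that states with similar columns of $T$ have similar backward vectors, unless one of them is rare.

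**Theorem 5.** With probability at least $1-2S^2\alpha$, all states $t,t'$ satisfy
$$|u(t)-u(t')|\le\frac{\alpha}{N^2}\quad\Longrightarrow\quad\min\{\sigma'(t),\sigma'(t')\}\,\|\beta_t-\beta_{t'}\|_1\le2A\alpha.$$

## 4 Learning with Two Observations

We now fit the noisy label and convert the fit into a small partition of $\mathcal X$.

### 4.1 A Nearly Sufficient Partition

**Algorithm 1: Partition$(\alpha)$**

1. Perform the dry run, form the bags in (1), and set $\omega=\alpha/(3N^2)$.
2. Run $\mathcal L(\alpha\omega)$ on $(x',\tilde y)$ to obtain $f$.
3. For each interval $I_j=[j\omega,(j+1)\omega)$, $j\in\mathbb Z$, that meets $[-1,1]$, estimate $\Pr(f(x')\in I_j)$ to within $\alpha$.
4. Keep the intervals whose estimate exceeds $2\alpha$. If more than $3S$ qualify, keep none.
5. Output the map $\kappa$ with $\kappa(x')=j$ if $f(x')$ lies in a kept interval $I_j$, and $\kappa(x')=\bot$ otherwise.

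The map $\kappa$ has at most $3S+1\le4S$ values, which we call *cells*. Let $\bar\beta_j=\mathbb E[\beta_{s'}\mid\kappa(x')=j]$. This is the law of $(s,z)$ given that $x'$ lies in cell $j$.

**Theorem 6.** Let $\mathcal E$ be $(B,c)$-learnable. Algorithm 1 has cost $(B/\alpha)^{O(c^2)}$, and with probability at least $1-3S^2\alpha$,
$$\Delta:=\mathbb E\,\|\beta_{s'}-\bar\beta_{\kappa(x')}\|_1\le44SA\alpha.$$

The cell therefore retains almost all that $s'$ reveals about $(s,z)$. It need not identify $s'$, which may be impossible.

### 4.2 Regression on Pairs

The *two-context regression* problem of [20] asks for $F(s,s')=\mathbb E[z\mid s,s']$ in a pair model with $z\in\{\pm1\}$. The partition reduces it to ordinary regression.

**Proposition 7.** Let $\mathcal E$ be $(B,c)$-learnable. At cost $(BS/\alpha)^{O(c^2)}$, one can find $\hat F$ such that $\mathbb E|\hat F(x,x')-F(s,s')|\le192S\alpha$ with probability at least $1-11S^2\alpha$.

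For decoder classes, this result could be combined with the reduction in [20]. We give a direct argument instead, which covers all emission families and stays within the SQ model.

## 5 The RLLN Algorithm

This section defines the RL problem and solves it by repeated reduction to LLN.

### 5.1 Probabilistic Model for RL

A *Block MDP over $\mathcal E$* has horizon $H$, action set $[A]$, an initial state distribution, transition kernels $P_h$, and emission models $O^1,\dots,O^H\in\mathcal E$. The distributions and emission models are unknown. At step $h$, the agent sees a fresh observation $x_h\sim O^h_{s_h}$ and chooses $a_h$. It receives a reward $r_h\in[0,1]$ and moves to $s_{h+1}\sim P_h(\cdot\mid s_h,a_h)$. The law of $(r_h,s_{h+1})$ given the past depends only on $(s_h,a_h)$. Every episode starts at step 1.

A policy $\pi=(\pi_h)$ maps the current observation to a distribution on actions. Define
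$$d^\pi_h(s)=\Pr{}^\pi(s_h=s),\qquad J(\pi)=\mathbb E^\pi\sum_{h=1}^Hr_h.$$
A statistical query to the MDP specifies a policy and a $[-1,1]$-valued function of the observed episode.

### 5.2 The Case of Given Exploration Policies: Reduction to LLN

Let $\Psi$ be a finite list of policies. To *roll in with $\Psi$* means to follow a uniformly chosen member of the list. Let $\mu_h$ be the resulting law of $s_h$.

Consider a payoff $R=\sum_hR_h\le1$, where each $R_h\ge0$ is a known function of $(r_h,x_{h+1})$ and $x_{H+1}$ is a dummy symbol. We maximize it by policy search by dynamic programming [1].

**Algorithm 2: Plan$(\Psi,R,\alpha)$.** For $h=H,\dots,1$:

1. For each action $a$, roll in with $\Psi$, play $a$ at step $h$, and then follow $\hat\pi_{h+1},\dots,\hat\pi_H$. Label $x_h$ by a coin with mean $\sum_{\ell\ge h}R_\ell$, and run $\mathcal L(\alpha)$ to obtain $f_{h,a}$.
2. Set $\hat\pi_h(x)\in\arg\max_af_{h,a}(x)$.

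**Lemma 8.** With probability at least $1-HA\alpha$, the output $\hat\pi$ has the following property. Let $\rho>0$, let $K_h\subseteq[S]$ be sets on which $\mu_h\ge\rho$, and put $G_h=\{s_1\in K_1,\dots,s_h\in K_h\}$. Then every policy $\pi$ satisfies
$$\mathbb E^{\hat\pi}R\ \ge\ \mathbb E^\pi\sum_{h=1}^HR_h\mathbf 1_{G_h}-\frac{HA\alpha}{\rho}.$$

### 5.3 The General Case: Reduction to Pair Models

To explore, we alternate between computing partitions and planning to reach their cells. Given $\epsilon\in(0,1)$, set
$$M=8H^2S^2,\qquad\eta=\frac{\epsilon}{11H^3S^3},\qquad\rho=\frac\eta M,\qquad\alpha=\frac{\eta\rho}{360HS^2A^2}.\tag{3}$$

**Algorithm 3: RLLN (RL by label noise)**

1. Let $\Psi_1$ consist of the uniformly random policy.
2. For $n=1,\dots,HS+1$, initialize $\Psi_{n+1}=\Psi_n$, and for each $h\in[H-1]$:
   - Roll in with $\Psi_n$ and choose $a_h$ uniformly. Apply Partition$(\alpha)$ to $(x,z,x')=(x_h,a_h,x_{h+1})$ to obtain $\kappa$.
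   - For each cell $j$, add Plan$(\Psi_n,R,\alpha)$ to $\Psi_{n+1}$, where $R=R_h=\mathbf 1\{\kappa(x_{h+1})=j\}$.
3. Output $\Psi=\Psi_{HS+2}$ and $\hat\pi=\text{Plan}(\Psi,\sum_hr_h/H,\alpha)$.

We can now state the main result.

**Theorem 9.** Let $\mathcal E$ be $(B,c)$-learnable. In every Block MDP over $\mathcal E$, RLLN can be implemented with $(BSAH/\epsilon)^{O(c^2)}$ time and episodes. With probability at least $1-\epsilon$, both of the following hold.

(a) *Reward-free exploration.* The list $\Psi$, which has at most $8H^2S^2$ members and is computed without rewards, satisfies
$$\max_{\pi\in\Psi}d^\pi_h(s)\ge\max_\pi d^\pi_h(s)-\epsilon\qquad\text{for all }h,s.$$

(b) *Reward maximization.* $J(\hat\pi)\ge\max_\pi J(\pi)-\epsilon$.

If $\mathcal L$ is pure, then RLLN needs only statistical queries to the MDP, and its cost obeys the same bound.

The exponent does not grow with $H$ because every call to $\mathcal L$ receives an exact regression instance. Earlier errors change the prior and the noise transition matrix of a later call, but they never make its label noise depend on the observation beyond the state.

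The converse is the familiar embedding of regression into a contextual bandit (see [10]), which preserves the SQ model.

**Proposition 10.** Suppose that an algorithm using only statistical queries achieves (b) with probability at least $1-\epsilon$ in every Block MDP over $\mathcal E$, at cost $(BAH/\epsilon)^c$. Then $\mathcal E$ is $(B,O(c))$-learnable by a pure learner.

Hence, for any sequence of emission families with polynomially many states, RL has a polynomial-cost pure SQ algorithm if and only if regression does. The same proofs give this equivalence when only the number of queries and the inverse tolerance are counted.

## 6 Examples

Theorem 9 reduces the design of an RL algorithm to the design of a supervised learner. We give two such learners. The first uses level-set boosting in the manner of [12, 14], and the second uses Kearns's search over noise rates [15].

**Proposition 11.** Let $k$ be a positive semidefinite kernel with feature map $\psi$ and $k(x,x)\le1$, computable in time $d$, and let $\gamma\in(0,1]$. Suppose that for every $O\in\mathcal E$ and every $e\in\{\pm1\}^S$, there is a vector $w$ with $\|w\|\le1$ such that, for all $s$,
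$$e_s\langle w,\psi(x)\rangle\ge\gamma\quad\text{almost surely under }O_s.$$
Then $\mathcal E$ is $(2d/\gamma,O(1))$-learnable.

**Proposition 12.** Let $\mathcal C$ be a class of $\pm1$-valued functions. Suppose that under every distribution, $\mathcal C$ can be learned from unlabeled samples and statistical queries on noiseless labels, with error and failure probability at most $\alpha$, at cost $\operatorname{poly}(B/\alpha)$. Let $\iota:\mathcal X\to[S/2]$ be known and computable in time $B$. Then the family with decoders $\phi(x)=(\iota(x),\chi_{\iota(x)}(x))$, where each $\chi_i\in\mathcal C$ is unknown, is $(BS,O(1))$-learnable.

**Corollary 13.** Both guarantees of Theorem 9 are attainable without oracles in the following settings. The decoder parameters are unknown and may differ between steps, and the emissions are otherwise arbitrary. In (i) and (ii), observations lie in the unit ball of $\mathbb R^d$ and $\gamma\in(0,1]$.

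(i) Some matrix $W$ with operator norm at most $L$ satisfies $\|Wx-\mathbf e_s\|_1\le1-\gamma$ under each $O_s$, where $\mathbf e_s$ is the $s$-th basis vector. The time is $\operatorname{poly}(S,A,H,d,L,1/\gamma,1/\epsilon)$.

(ii) The decoder is $\arg\max_s\langle w_s,x\rangle$, where $\|w_s\|\le1$ and $\langle w_s-w_t,x\rangle\ge\gamma$ under $O_s$ for all $t\ne s$. The time is $(2S)^{O(1/\gamma)}\operatorname{poly}(A,H,d,1/\epsilon)$.

(iii) The decoder is as in Proposition 12, where $\iota$ runs in polynomial time and $\mathcal C$ consists of all halfspaces on $d$-dimensional vectors with $m$-bit entries. No margin is assumed. The time is $\operatorname{poly}(S,A,H,d,m,1/\epsilon)$.

In these settings the transition probabilities need not be linear in the observation, so the algorithms of [11, 17] do not apply directly. We know of no earlier algorithms with these guarantees for arbitrary latent dynamics.

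## 7 Conclusions and Future Work

For statistical query algorithms, RL in Block MDPs is no harder than regression, up to a polynomial. The proof uses a bag index as a noisy label and obtains the bags from the queries that the learner asks about pure noise.

The polynomial is large, and we report no experiments. Our hypothesis concerns regression with arbitrary state-dependent noise. Proposition 10 shows that this is necessary for SQ algorithms, but it can be harder than classification from clean state labels. Natural next steps are to reduce the exponent from $O(c^2)$ to $O(c)$ and to allow observation noise that is correlated over time.

## A Proofs of Results from Section 3

### A.1 Proof of Lemma 4

The dry run is a valid run on the instance $(O,\sigma,0)$. Its output $f$ therefore satisfies $\mathbb E|f(x)|\le\alpha$, except with probability $\alpha$.

Couple it with a run on $(O,\sigma,v)$ that uses the same coins and unlabeled samples. This is possible because $x$ has the same law in both instances. Give the second run the answers of the dry run until the first query with $|\mathbb E[q^1(x)v(s)]|>1/(2N)$. From that query on, give it exact answers.

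In the second instance, $\mathbb Eq=\mathbb Eq^0+\mathbb E[q^1v]$, so all these answers are within $1/N$ of the truth. The second output $f'$ thus satisfies $\mathbb E|f'(x)-v(s)|\le\alpha$, except with probability $\alpha$.

If both runs succeed and no such query occurs, then $f=f'$. The triangle inequality gives $\mathbb E|v(s)|\le2\alpha$, contrary to the hypothesis. ∎

### A.2 Proof of Theorem 5

Fix $t,t'$, let $\lambda=\min\{\sigma'(t),\sigma'(t')\}$, and suppose that $\lambda\|\beta_t-\beta_{t'}\|_1>2A\alpha$. For $a\in[A]$, define
$$v_a(s)=\frac{\lambda\,(\beta_t(s,a)-\beta_{t'}(s,a))}{\sigma(s)}.$$
We have $0\le\lambda\beta_t(s,a)\le p(s,a,t)\le\sigma(s)$, and likewise for $t'$. Hence $|v_a|\le1$. Moreover,
$$\sum_a\mathbb E|v_a(s)|=\lambda\|\beta_t-\beta_{t'}\|_1>2A\alpha.$$
So some $a_0$, determined by $p$ alone, has $\mathbb E|v_{a_0}(s)|>2\alpha$. By Lemma 4, except with probability $2\alpha$, some $i_0$ satisfies $|\mathbb E[g_{i_0}v_{a_0}]|>1/(2N)$.

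Equations (1) and (2) give
$$u(t)-u(t')=\frac1{\lambda N}\sum_{i,a}\xi_{i,a}\,\mathbb E[g_i(x)v_a(s)].$$
Condition on such a dry run and on all the $\xi_{i,a}$ except $\xi_{i_0,a_0}$. The right side is then uniform on an interval of length greater than $1/(\lambda N^2)\ge1/N^2$. It lies in $[-\alpha/N^2,\alpha/N^2]$ with probability at most $2\alpha$.

The implication therefore fails for this pair with probability at most $4\alpha$. A union bound over the at most $S^2/2$ pairs completes the proof. ∎

## B Proofs of Results from Section 4

### B.1 Proof of Theorem 6

The cost is polynomial in $N$, $1/\omega$, and $N(\alpha\omega)$, each of which is $(B/\alpha)^{O(c^2)}$. To account for drawing the $NA$ coefficients, we may assume $A\le1/\alpha$, since otherwise a constant $\kappa$ already satisfies the claim.

With probability at least $1-2S^2\alpha-\alpha\omega\ge1-3S^2\alpha$, the conclusion of Theorem 5 holds and $\mathbb E|f(x')-u(s')|\le\alpha\omega$. Assume both. By Markov's inequality,
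$$\Pr(|f(x')-u(s')|>\omega)\le\alpha.\tag{4}$$

Call an interval $I_j$ *near* if it meets $[u(t)-\omega,u(t)+\omega]$ for some state $t$. There are at most $3S$ near intervals. An interval whose estimate exceeds $2\alpha$ has probability greater than $\alpha$, so it is near by (4). All such intervals are therefore kept, and every other interval has probability at most $3\alpha$.

Call $(s',x')$ *good* if $|f(x')-u(s')|\le\omega$ and $\kappa(x')\ne\bot$. If the pair is not good, then either the event in (4) occurs or $f(x')$ lies in a discarded near interval. This has probability at most $\alpha+9S\alpha\le10S\alpha$.

Let $(s'',x'')$ be a conditionally independent copy of $(s',x')$ given the cell $\kappa(x')$. By Jensen's inequality,
$$\Delta\le\mathbb E\|\beta_{s'}-\beta_{s''}\|_1.$$
The event that at least one copy is not good contributes at most $2\cdot20S\alpha$. If both are good, then $f(x')$ and $f(x'')$ lie in the same interval, so $|u(s')-u(s'')|\le3\omega=\alpha/N^2$. Theorem 5 then gives
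$$\|\beta_{s'}-\beta_{s''}\|_1\le2A\alpha\Big(\frac1{\sigma'(s')}+\frac1{\sigma'(s'')}\Big).$$
Both $s'$ and $s''$ have law $\sigma'$, so the right side has expectation at most $4SA\alpha$. Hence $\Delta\le40S\alpha+4SA\alpha\le44SA\alpha$. ∎

### B.2 Proof of Proposition 7

Run Algorithm 1 with $A=2$, so that $\Delta\le88S\alpha$. For each cell $j$, define
$$v_j(s)=\mathbb E[z\mathbf 1\{\kappa(x')=j\}\mid s],\qquad v'_j(s)=\Pr(\kappa(x')=j\mid s).$$
Since $x$ is independent of $(z,x')$ given $s$, both are targets of regression instances whose labels we can create. Run $\mathcal L(\alpha)$ on each to obtain $f_j$ and $f'_j$. The total failure probability is at most $3S^2\alpha+8S\alpha\le11S^2\alpha$.

Let $\hat F_j(x)$ minimize $|f_j(x)-\theta f'_j(x)|$ over $\theta\in[-1,1]$, and output $\hat F(x,x')=\hat F_{\kappa(x')}(x)$.

Put $\bar F_j=v_j/v'_j\in[-1,1]$, with $0/0=0$, and $E_j=|f_j-v_j|+|f'_j-v'_j|$. Pointwise,
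$$v'_j|\hat F_j-\bar F_j|=|v_j-\hat F_jv'_j|\le|f_j-\hat F_jf'_j|+E_j\le|f_j-\bar F_jf'_j|+E_j\le2E_j.$$
Taking expectations and summing over the cells gives $\mathbb E|\hat F(x,x')-\bar F_{\kappa(x')}(s)|\le16S\alpha$.

Next, $\sum_a\bar\beta_j(r,a)(a-\bar F_j(r))=0$ for every state $r$, where $a$ ranges over $\pm1$. Also, $(s,z)$ has law $\beta_{s'}$ given $(s',x')$. Writing $\kappa=\kappa(x')$, we obtain
$$\mathbb E|F(s,s')-\bar F_\kappa(s)|=\mathbb E\sum_r\Big|\sum_a\big(\beta_{s'}(r,a)-\bar\beta_\kappa(r,a)\big)\big(a-\bar F_\kappa(r)\big)\Big|\le2\Delta.$$
The two errors sum to at most $192S\alpha$. ∎

## C Proofs of Results from Section 5

### C.1 Proof of Lemma 8

Let $Q_h(s,a)$ be the expectation of $\sum_{\ell\ge h}R_\ell$ when $s_h=s$, $a_h=a$, and $\hat\pi$ is followed afterwards. Put $V_h(s)=\mathbb E_{x\sim O^h_s}Q_h(s,\hat\pi_h(x))$ and $V_{H+1}=0$. Then
$$Q_h(s,a)=\mathbb E[R_h+V_{h+1}(s_{h+1})\mid s_h=s,a_h=a].$$

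When the action at step $h$ is fixed, the future is independent of $x_h$ given $s_h$. The call that produces $f_{h,a}$ therefore receives the exact instance $(O^h,\mu_h,Q_h(\cdot,a))$. All $HA$ calls succeed with probability at least $1-HA\alpha$. Assume that they do.

Since $\hat\pi_h$ is greedy for the $f_{h,a}$,
$$0\le\max_aQ_h(s,a)-Q_h(s,\hat\pi_h(x))\le\sum_a|f_{h,a}(x)-Q_h(s,a)|.$$
The right side has mean at most $A\alpha$ under the roll-in. Thus $V_h(s)\ge\max_aQ_h(s,a)-A\alpha/\rho$ for every $s\in K_h$.

Let $G_0$ be the sure event. Because $V_h\ge0$, every policy $\pi$ satisfies
$$\mathbb E^\pi[\mathbf 1_{G_{h-1}}V_h(s_h)]\ge\mathbb E^\pi[\mathbf 1_{G_h}V_h(s_h)]\ge\mathbb E^\pi\big[\mathbf 1_{G_h}(R_h+V_{h+1}(s_{h+1}))\big]-\frac{A\alpha}\rho.$$
Sum over $h$ and use $\mathbb EV_1(s_1)=\mathbb E^{\hat\pi}R$. ∎

### C.2 Proof of Theorem 9

**Resources and failure probability.** Every list has at most $1+(HS+1)(H-1)\cdot4S\le M$ members. There are at most $2H^2S$ calls to Partition and at most $M$ calls to Plan. In each call to Partition, $a_h$ is independent of $(s_h,x_h)$, so $(x_h,a_h,x_{h+1})$ follows a pair model with
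$$p(s,a,t)=\mu_h(s)P_h(t\mid s,a)/A.$$

Apply Theorem 6 and Lemma 8 to each call, conditionally on the past. If all queries are answered within tolerance, every call succeeds except with probability
$$(6H^2S^3+MHA)\,\alpha\le\epsilon/2.$$

Each learned policy chooses an action by evaluating $A$ outputs of $\mathcal L(\alpha)$, so evaluation time does not grow from round to round. By (3), the total cost is $(BSAH/\epsilon)^{O(c^2)}$. A query under a roll-in is an average of at most $M$ queries under single policies. No other access to the MDP is used if $\mathcal L$ is pure.

With access to episodes, answer each query by an empirical mean over fresh episodes, and use one episode for each unlabeled sample. By Hoeffding's inequality, polynomially many episodes make all answers valid except with probability $\epsilon/2$. From now on, assume that every call succeeds.

**A round without new states.** Define
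$$K^n_h=\Big\{s:\max_{\pi\in\Psi_n}d^\pi_h(s)\ge\eta\Big\}.$$
These sets increase with $n$, and their sizes sum to at most $HS$. Hence some $n\le HS+1$ has $K^{n+1}_h=K^n_h$ for all $h$. Fix this $n$, write $K_h=K^n_h$, and define $G_h$ as in Lemma 8.

Rolling in with either $\Psi_n$ or $\Psi$ gives every state of $K_h$ probability at least $\eta/M=\rho$. By the choice of $n$,
$$\Pr{}^\pi(G_H^c)\le HS\eta\qquad\text{for all }\pi\in\Psi_{n+1}.\tag{5}$$

Put $\bar d^\pi_h(t)=\Pr^\pi(G_{h-1},\,s_h=t)$. We claim that for all $h$, all $t$, and all policies $\pi$,
$$\max_{\pi'\in\Psi_{n+1}}d^{\pi'}_h(t)\ \ge\ \bar d^\pi_h(t)-5HS^2\eta.\tag{6}$$

**Proof of (6).** At step 1 the claim is immediate, since the law of $s_1$ does not depend on the policy. For step $h+1$, use the pair model and partition of round $n$ at step $h$. Define
$$\lambda^\pi(s,a)=\frac{A\Pr^\pi(G_h,\,s_h=s,\,a_h=a)}{\mu_h(s)}\quad\text{for }s\in K_h,$$
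and $\lambda^\pi(s,a)=0$ otherwise. Then $0\le\lambda^\pi\le A/\rho$ and
$$\bar d^\pi_{h+1}(t)=\sum_{s,a}\lambda^\pi(s,a)\,p(s,a,t).$$
If $\sigma'(t)=0$, this vanishes and (6) holds. Otherwise it equals $\sigma'(t)\langle\lambda^\pi,\beta_t\rangle$.

Let $m_j$ be the probability of cell $j$ in the pair model. Summing the last identity over states, with weights $O^{h+1}_t(\kappa=j)$, gives
$$D_j(\pi):=\Pr{}^\pi(G_h,\,\kappa(x_{h+1})=j)=m_j\langle\lambda^\pi,\bar\beta_j\rangle.$$

Fix $t$ with $\sigma'(t)>0$, and choose a cell $j$ with $O^{h+1}_t(\kappa=j)\ge1/(4S)$. In the pair model, the event $\{s'=t,\ \kappa(x')=j\}$ has probability at least $\sigma'(t)/(4S)$. Therefore
$$\theta:=\sigma'(t)/m_j\le4S,\qquad\sigma'(t)\,\|\beta_t-\bar\beta_j\|_1\le4S\Delta.$$
By Theorem 6, every policy $\pi$ then satisfies
$$|\bar d^\pi_{h+1}(t)-\theta D_j(\pi)|\le\frac{4SA\Delta}{\rho}\le\frac{176S^2A^2\alpha}\rho.\tag{7}$$

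Let $\pi_j\in\Psi_{n+1}$ be the policy planned for cell $j$. By (5) and Lemma 8,
$$D_j(\pi_j)\ge\Pr{}^{\pi_j}(\kappa(x_{h+1})=j)-HS\eta\ge D_j(\pi)-\frac{HA\alpha}\rho-HS\eta.$$
Multiply by $\theta$ and apply (7) to both $\pi_j$ and $\pi$:
$$d^{\pi_j}_{h+1}(t)\ge\bar d^{\pi_j}_{h+1}(t)\ge\bar d^\pi_{h+1}(t)-(352S^2A^2+4SHA)\frac\alpha\rho-4HS^2\eta.$$
By (3), the term containing $\alpha$ is at most $\eta$. This proves (6).

**Conclusion.** If $t\notin K_h=K^{n+1}_h$, the left side of (6) is less than $\eta$, so $\bar d^\pi_h(t)\le6HS^2\eta$. Splitting $G_H^c$ according to the first step outside the sets $K_h$, we find that *every* policy satisfies
$$\Pr{}^\pi(G_H^c)=\sum_h\sum_{t\notin K_h}\bar d^\pi_h(t)\le6H^2S^3\eta.\tag{8}$$
Since $d^\pi_h(t)\le\bar d^\pi_h(t)+\Pr^\pi(G_H^c)$, inequalities (6) and (8) prove (a) with error at most $11H^2S^3\eta\le\epsilon$.

For (b), apply Lemma 8 to the final call, in which $R_h=r_h/H$. Using (8) and $HA\alpha/\rho\le\eta$,
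$$\frac{J(\hat\pi)}H\ge\frac{J(\pi)}H-6H^2S^3\eta-\eta.$$
Thus $J(\hat\pi)\ge J(\pi)-7H^3S^3\eta\ge J(\pi)-\epsilon$. ∎

### C.3 Proof of Proposition 10

Given $(O,\sigma,v)$ and $\alpha$, form a Block MDP with $H=1$, initial law $\sigma$, and emission model $O$. Its $O(1/\alpha)$ actions $\theta$ form a grid of $[-1,1]$ that contains both endpoints and has spacing at most $\alpha$. The reward is $1-(\theta-y)^2/4$.

A query to this MDP becomes a query on $(x,y)$ after averaging over the action. Up to a constant independent of $\pi$,
$$J(\pi)=-\tfrac14\mathbb E^\pi(\theta-v(s))^2.$$
The policy that decodes $s$ and rounds $v(s)$ to the grid has squared error at most $\alpha^2/4$. An $(\alpha^2/8)$-optimal policy therefore has squared error at most $3\alpha^2/4$. By Jensen's inequality, its mean action $f(x)$ satisfies $\mathbb E|f(x)-v(s)|\le\alpha$. The cost is $(B/\alpha)^{O(c)}$, and the failure probability is at most $\alpha^2/8$. ∎

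## D Proofs of Results from Section 6

### D.1 Proof of Proposition 11

Put $\lambda=\gamma^2\alpha/16$. Let $\Theta$ be a grid of $[-1,1]$ that contains $0$ and $\pm1$, has spacing at most $\lambda^2/8$, and has $m=O(\lambda^{-2})$ points. Start with $f=0$ and repeat the following steps.

1. Draw a fresh batch of unlabeled points $\bar x$. For each of them and each $\theta\in\Theta$, estimate
$$C_\theta(\bar x)=\mathbb E[\mathbf 1\{f(x)=\theta\}(y-\theta)k(\bar x,x)]$$
to within $\lambda/m$. Let $\hat C_\theta$ be the estimate of largest absolute value, attained at $\bar x_\theta$.
2. If $\sum_\theta|\hat C_\theta|<2\lambda$, output $f$.
3. Otherwise, put $g(x)=\operatorname{sign}(\hat C_\theta)\,k(\bar x_\theta,x)$ on the set $\{f=\theta\}$. Replace $f$ by $f+\lambda g$, clipped to $[-1,1]$ and rounded to $\Theta$.

In an update, $|g|\le1$ and $\mathbb E[(v-f)g]\ge2\lambda-\lambda=\lambda$. Adding $\lambda g$ thus lowers $\mathbb E(f-v)^2$ by at least $\lambda^2$. Clipping does not increase it, and rounding adds at most $\lambda^2/2$. Since it starts at no more than 1, there are at most $2/\lambda^2$ updates.

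It remains to show that the algorithm is unlikely to stop while $\mathbb E|f-v|>\alpha$. Define
$$E_\theta=\mathbb E[\mathbf 1\{f=\theta\}|v-\theta|],\qquad U_\theta=\mathbb E[\mathbf 1\{f=\theta\}(v-\theta)\psi(x)].$$
Apply the margin assumption with $e_s=1$ if $v(s)\ge\theta$ and $e_s=-1$ otherwise. This gives $\|U_\theta\|\ge\gamma E_\theta$. Also $C_\theta(\bar x)=\langle U_\theta,\psi(\bar x)\rangle$, so $|C_\theta|\le\|U_\theta\|$.

Let $Z_\theta=\{\bar x:|C_\theta(\bar x)|\ge\gamma^2E_\theta/2\}$. Then
$$\|U_\theta\|^2=\mathbb E[\mathbf 1\{f=\theta\}(v-\theta)C_\theta(x)]\le\tfrac12\gamma^2E_\theta^2+2\|U_\theta\|\Pr(Z_\theta).$$
Hence $\Pr(Z_\theta)\ge\|U_\theta\|/4\ge\gamma E_\theta/4$.

Batches of size $\operatorname{poly}(1/(\gamma\alpha))$ therefore meet $Z_\theta$ for every $\theta$ with $E_\theta\ge\alpha/(2m)$, in every iteration, except with total probability $\alpha$. If $\sum_\theta E_\theta>\alpha$, these values of $\theta$ contribute at least $\alpha/2$ to the sum. Consequently
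$$\sum_\theta|\hat C_\theta|\ge\gamma^2\alpha/4-\lambda=3\lambda,$$
and the algorithm does not stop. The predictor is evaluated by replaying the updates, so the cost is $\operatorname{poly}(d/(\gamma\alpha))$. ∎

### D.2 Proof of Proposition 12

Estimate the probability of each value of $\iota$ to within $\alpha/S$. Output zero on the values whose estimate is below $2\alpha/S$, which contributes error at most $3\alpha$. Every remaining value has probability at least $\alpha/S$. Conditional queries can then be answered by taking ratios, and conditional samples can be drawn by rejection, at polynomial overhead. It suffices to treat one such value.

Write the hidden bit as $s=\chi(x)\in\{\pm1\}$ and the target as $v(s)=\theta_0+\theta_1s$. Let $\tau\le1$ be the tolerance that the learner for $\mathcal C$ needs for error and failure probability $\alpha^2/S$. Build a list of candidates by considering each $(\hat\theta_0,\hat\theta_1)$ in a grid of $[-1,1]^2$ with spacing at most $\alpha\tau/4$.

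- If $|\hat\theta_1|<\alpha$, add the constant $\hat\theta_0$.
- Otherwise, run the learner with its time limit enforced. Answer each query by estimating $\mathbb E[q^0+q^1(y-\hat\theta_0)/\hat\theta_1]$ to within $\tau/2$. If it returns $\hat\chi$, add $\hat\theta_0+\hat\theta_1\hat\chi$, clipped to $[-1,1]$.

Consider the grid point nearest to $(\theta_0,\theta_1)$. In the first case, its constant has squared error $O(\alpha^2)$. In the second case,
$$\big|\mathbb E[(y-\hat\theta_0)/\hat\theta_1\mid x]-s\big|\le\tau/2,$$
so all answers are valid. Its candidate then has squared error $O(\alpha^2)$, except with probability $\alpha^2/S$.

The difference $\mathbb E(f-y)^2-\mathbb E(f-v)^2$ does not depend on $f$. Estimate $\mathbb E(f-y)^2$ to within $\alpha^2$ for every candidate, and select the smallest estimate. The selected candidate satisfies $\mathbb E|f-v|=O(\alpha)$. A union bound over the values of $\iota$ and a constant rescaling of $\alpha$ finish the proof. ∎

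### D.3 Proof of Corollary 13

In each case we verify learnability and apply Theorem 9.

(i) For $e\in\{\pm1\}^S$ and $x\sim O_s$,
$$e_s\langle W^{\top}e,x\rangle\ge1-\|Wx-\mathbf e_s\|_1\ge\gamma.$$
Since $\|W^\top e\|\le L\sqrt S$, Proposition 11 applies with the linear kernel and margin $\gamma/(L\sqrt S)$.

(ii) Use the kernel $k(x,x')=((2+\langle x,x'\rangle)/3)^\ell$ with $\ell=\lceil3\ln(2S)/\gamma\rceil$. For $x\sim O_s$ and $t\ne s$,
$$k(w_s,x)\ge3^{-\ell},\qquad0\le\frac{k(w_t,x)}{k(w_s,x)}\le(1-\gamma/3)^\ell\le\frac1{2S}.$$
The vector $w=S^{-1}\sum_te_t\psi(w_t)$ has norm at most 1 and satisfies
$$e_s\langle w,\psi(x)\rangle\ge\frac{3^{-\ell}}{2S}=(2S)^{-O(1/\gamma)}.$$
Proposition 11 applies with this margin.

(iii) Blum, Frieze, Kannan, and Vempala [3] learn halfspaces on $m$-bit vectors to error $\alpha$, under every distribution, in time $\operatorname{poly}(d,m,1/\alpha)$. Their algorithm uses unlabeled samples and statistical queries of inverse-polynomial tolerance. Proposition 12 therefore applies. ∎
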